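# Locating Attention Entropy Collapse by Bounding All Rows Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low attention entropy is associated with unstable Transformer training. Zhai et al. (2023) bounded the entropy of one attention row in terms of the spectral norm $\sigma$ of the logits. Their bound permits collapse once $\sigma$ exceeds about $\log T$, where $T$ is the number of tokens. We extend it to arbitrary sets of rows, with a strict gain whenever the set is larger than the head dimension $r$. We then determine how low the average entropy of a head can be. Without a rank constraint, we find the exact minimum and all minimizing attention matrices for every $\sigma$ and every $T\ge100$. With a rank constraint, we show that collapse becomes possible at $\sigma\sim c\log T$, and that beyond this point the minimum is $Te^{-(1+o(1))\sigma/c}$. The constant $c\ge\sqrt{T/r}$ is explicit, and the result is uniform in $r$.

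**Keywords:** Transformers, self-attention, entropy collapse, spectral norm, head dimension

## 1 Introduction

Attention entropy is a useful diagnostic for Transformer training. Zhai et al. (2023) observed that it falls sharply when training becomes unstable, and named this *entropy collapse*. To motivate controlling spectral norms, they proved a lower bound on the entropy of each attention row.

That bound is tight for one row. The quantity monitored in training, however, is an average over rows, and the rows share a single spectral budget. This raises two questions: 1) What is the smallest average entropy at a given spectral norm? 2) How does it depend on the head dimension? Our results are as follows.

1. **Sets of rows.** We give a bound for any $k$ rows, whose case $k=1$ is the theorem of Zhai et al. For a whole head and large $\sigma$, it multiplies their exponent by $\sqrt{r/T}$.
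2. **Exact minimum.** For $T\ge100$, scaled permutation matrices minimize the average entropy at every spectral norm. The same holds for every $T$ when $\sigma\ge2\log(T-1)$.
3. **Sharp threshold.** For every head dimension, we determine asymptotically the collapse threshold, the minimum entropy below it, and the decay rate above it.

## 2 Related Works

The closest result is Theorem 3.1 of Zhai et al. (2023), recalled in (1) below. We know of no later improvement under the same hypothesis. Other works relate concentration of attention to the query-key eigenspectrum (Bao et al., 2024), the spread of the logits (Veličković et al., 2024), or their variance (Hong and Lee, 2025).

A second line of work finds critical logit scales in specified models. Giorlandino and Goldt (2025) treat random initialization. Chen et al. (2025) prove a transition at scale $\log T$ for equicorrelated tokens. Hayase and Karakida (2026) obtain the critical scale of a given row from its gaps. Li and Yao (2026) replace the logits by the diagonal matrix of their singular values, which again gives a transition at $\log T$. We instead optimize over all logit matrices of bounded norm and rank.

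The head dimension was identified as a rank bottleneck by Bhojanapalli et al. (2020). Súkeník et al. (2026) use the duality of nuclear and spectral norms to bound the weight cost of attention patterns, including sinks. We use the same duality, and our low-rank constructions are sink patterns.

## 3 Method

### 3.1 Attention Entropy

Let $T\ge2$, $X\in\mathbb R^{T\times d}$ and $W_K,W_Q\in\mathbb R^{d\times n_a}$. The logits are $a=XW_KW_Q^\top X^\top$, and $A=\psi(a)$ is their row-wise softmax. Write
$$\mathrm{Ent}(A_i)=-\sum_jA_{ij}\log A_{ij},\qquad \mathrm{Ent}(A)=\frac1T\sum_i\mathrm{Ent}(A_i).$$
Throughout, $\sigma>0$ is any upper bound on $\|a\|_2$. One may take $\sigma=\|W_KW_Q^\top\|_2\|XX^\top\|_2$, as Zhai et al. do.

A row in which one logit exceeds $T-1$ equal logits by $g\ge0$ has entropy
$$h(g)=\log\big(1+(T-1)e^{-g}\big)+\frac{(T-1)\,g\,e^{-g}}{1+(T-1)e^{-g}}.$$
The theorem of Zhai et al. states that
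$$\mathrm{Ent}(A_i)\ge h\Big(\sigma\sqrt{T/(T-1)}\Big).\tag{1}$$

Put $f(g)=\log T-h(g)$ and $R(g)=f(g)/g^2$, extended continuously to $0$. Appendix A shows that $R$ increases up to a point $g_*\in[\log(T-1),\,2\log(T-1)]$ and decreases afterwards.

**Theorem 3.1 (Entropy of a set of rows).** *Let $r=\min(n_a,T-1)$ and*
$$g_k=\sigma\sqrt{\frac{T\min(k,r)}{(T-1)\,k}}.$$
*Every set $S$ of $k\ge1$ rows satisfies*
$$\frac1k\sum_{i\in S}\mathrm{Ent}(A_i)\ \ge\ \log T-g_k^2\max_{g_k\le g\le g_1}R(g).\tag{2}$$
*The right side equals that of (1) for $k\le r$ and is strictly larger for $k>r$. It equals $h(g_k)$ when $g_k\ge g_*$.*

Since $T>r$, the gain for $\mathrm{Ent}(A)$ is always strict. When $g_T\ge g_*$, the bound reads
$$\mathrm{Ent}(A)\ge h\Big(\sigma\sqrt{r/(T-1)}\Big).$$
For example, take the ViT-B/16 dimensions $T=197$ and $n_a=64$, with $\sigma=14$. Then (1) guarantees about $0.0024$ nats, while (2) guarantees $h(8)\approx0.557$.

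**Theorem 3.2 (Exact minimum).** *Suppose that $T\ge100$ or that $\sigma\ge g_*$. Then*
$$\mathrm{Ent}(A)\ge h(\sigma).$$
*Equality holds if $A=\psi(\sigma\Pi)$ for a permutation matrix $\Pi$. For $T\ge3$ these are the only cases of equality.*

**Why row norms are not enough.** When $\sigma<g_*$, unequal row norms could give an average below $h(\sigma)$ if each row were free to take its best shape. The proof shows that the spectral constraint prevents this, through an inequality for the row maxima of a contraction (Lemma B.2).

### 3.2 The Collapse Threshold

For $1\le r\le T$, define
$$E_{T,r}(\sigma)=\min\{\mathrm{Ent}(\psi(a)):\ a\in\mathbb R^{T\times T},\ \operatorname{rank}a\le r,\ \|a\|_2\le\sigma\}.$$
Every such $a$ is realized by a head with $n_a=r$ whenever $d\ge\min(T,2r)$. Take the columns of $X$ to be an orthonormal basis of the sum of the row and column spaces of $a$, padded with zeros. Then factor $X^\top aX=W_KW_Q^\top$. This gives $\|W_KW_Q^\top\|_2\|XX^\top\|_2=\|a\|_2$, so our sharpness statements also hold in the parametrization of Zhai et al.

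Let $\Phi(s)=s\sqrt{\lfloor s^2\rfloor}$, let $x_+=\max(x,0)$, and set
$$c=\min\left\{\frac{T/r}{\sqrt{\lfloor T/r\rfloor}},\ \sqrt{\lfloor T/r\rfloor+1}\right\}.$$

**Theorem 3.3 (Sharp law for every head dimension).** *Fix $\varepsilon\in(0,1)$. The following hold as $T\to\infty$, uniformly in $r$, $s$ and $\sigma$.*

*(a) For every $s>0$,*
$$\Big(1-\frac rT\Phi\big(\tfrac s{1-\varepsilon}\big)\Big)_+\log T-o(1)\ \le\ E_{T,r}(s\log T)\ \le\ \Big(1-\frac rT\Phi\big(\tfrac s{1+\varepsilon}\big)\Big)_+\log T+o(1).$$

*(b) For every $\sigma\ge c\log T$,*
$$E_{T,r}(\sigma)=T\exp\big(-(1+o(1))\,\sigma/c\big).$$

*In particular, $E_{T,r}(\sigma)\ge\frac\varepsilon2\log T-o(1)$ if $\sigma\le(1-\varepsilon)c\log T$, and $E_{T,r}(\sigma)\to0$ if $\sigma\ge(1+\varepsilon)c\log T$.*

**Comparison with the single-row bound.** Inequality (1) has threshold $\log T$ and decay rate $1$. For a whole head, both are off by the factor $c$, which grows like $\sqrt{T/r}$ at fixed head dimension.

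Theorem 3.3 also goes beyond Theorem 3.1, which gives $\sqrt{T/r}$ in place of $c$. The two constants agree only when $r$ divides $T$. For instance, $T/r=4/3$ gives $c=4/3$. The floor function appears because each key serves a whole number of queries.

The three theorems are proved in Appendices A, B and C.

## 4 Conclusion

Treating the rows of an attention head together gives the exact minimum of its average entropy, and the sharp collapse threshold for every head dimension. When the head dimension is much smaller than the sequence length, collapse requires a far larger spectral norm than the single-row bound suggests.

Some limitations remain. We have not proved Theorem 3.2 when $3\le T\le99$ and $\sigma<g_*$, although Theorem 3.1 still improves (1) there. Our results concern unmasked attention, and $\sigma$ includes the scale of the inputs, which may grow with $T$. Finally, the results describe which entropies are possible and make no claim about which are reached in training.

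# Appendices

## A Proof of Theorem 3.1

Write $n=T-1$ and $P=I-\mathbf 1\mathbf 1^\top/T$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. Replacing $a$ by $aP$ preserves $A$ and increases neither the rank nor the spectral norm. For $u\in\mathbb R^T$, with $Z=\sum_je^{u_j}$, define the entropy deficit
$$F(u)=\log T-\mathrm{Ent}(\psi(u))=\frac1Z\sum_ju_je^{u_j}-\log\frac ZT .$$

Set
$$p(g)=\frac{e^g}{e^g+n},\qquad q(g)=\frac1{e^g+n},\qquad v=p(1-p)=npq.$$
Then $f(g)=F(ge_1)=pg+\log(Tq)$, $f'=gv$ and $R(0)=n/(2T^2)$. The function
$$w(g)=g^3R'(g)=g^2v-2f$$
satisfies $w(0)=0$ and $w'=g^2v'$.

The derivative $v'=v(1-2p)$ is positive before $\log n$, negative after it, and odd about that point. For $T\ge3$, it follows that $w(2\log n)<0$. Thus $w$ changes sign exactly once, from positive to negative, at some $g_*\in(\log n,2\log n)$. For $T=2$ we have $w<0$ on $(0,\infty)$, and $g_*=0$. In both cases $R(g_*)=v(g_*)/2$.

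The next lemma is the result of Zhai et al., together with its equality case. The reduction to two values is theirs. We add a second-order argument to show that the larger value occurs only once.

**Lemma A.1.** *If $u\perp\mathbf 1$ and $|u|^2=\frac nTg^2$ with $g\ge0$, then $F(u)\le f(g)$. Equality holds only if $u=gPe_j$ for some $j$.*

*Proof.* The cases $g=0$ and $T=2$ are immediate. Otherwise, let $u$ maximize $F$ on this sphere. Put $\pi=\psi(u)$ and $\bar u=\sum_j\pi_ju_j>0$.

The partial derivatives $\partial_jF=\pi_j(u_j-\bar u)$ sum to zero, so the Lagrange condition is $\pi_j(u_j-\bar u)=\lambda u_j$. Pairing with $u$ gives $\lambda|u|^2=\mathrm{Var}_\pi(u)>0$. Hence every coordinate is nonzero and solves
$$e^y(1-\bar u/y)=\lambda Z>0 .$$
The left side is strictly increasing on $(-\infty,0)$ and on $(\bar u,\infty)$, and nonpositive on $(0,\bar u]$. So $u$ takes one negative value and one value $y>\bar u$.

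Suppose $u_j=u_k=y$ with $j\ne k$. Then $e_j-e_k$ is tangent to the sphere. The second derivative of $F-\frac\lambda2|u|^2$ in this direction is
$$2\pi_j(1+y-\bar u)-2\lambda=2\pi_j\,(y-\bar u+\bar u/y)>0 .$$
This contradicts maximality, so $y$ occurs once. ∎

*Proof of Theorem 3.1.* Let $\gamma_i=\sqrt{T/n}\,|(aP)_i|\le g_1$. The rows of $aP$ indexed by $S$ form a matrix of rank at most $\min(k,r)$ and norm at most $\sigma$. Therefore $\frac1k\sum_{i\in S}\gamma_i^2\le g_k^2$. By Lemma A.1, row $i$ has deficit at most $f(\gamma_i)=\gamma_i^2R(\gamma_i)$.

If $g_k<g_*$, then $R(\gamma_i)\le\max_{[0,g_1]}R=\max_{[g_k,g_1]}R$, and (2) follows.

If $g_k\ge g_*$, put $\phi(\rho)=\rho\,R(\max(\sqrt\rho,g_*))\ge f(\sqrt\rho)$. Its derivative $\frac12v(\max(\sqrt\rho,g_*))$ is positive and nonincreasing. Jensen's inequality gives
$$\frac1k\sum_{i\in S}f(\gamma_i)\le\phi\Big(\frac1k\sum_{i\in S}\gamma_i^2\Big)\le\phi(g_k^2)=f(g_k).\tag{3}$$
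This is (2), since $R$ decreases on $[g_k,g_1]$.

Finally, $g_k=g_1$ for $k\le r$. For $k>r$ and $g\in[g_k,g_1]$, we have $g_k^2R(g)\le f(g)\le f(g_1)$, and at least one of these inequalities is strict. ∎

## B Proof of Theorem 3.2

We first bound the deficit of a row in terms of its largest entry and the remainder.

**Lemma B.1.** *Let $g\ge0$, and let $t\in\mathbb R^T$ satisfy $t_1=0$, $\sum_jt_j=0$ and $t_j\le g$ for all $j$. Then*
$$F(ge_1+t)\le f(g)+\frac Tn\sum_jt_j^2\,R\big((t_j)_+\big).$$

*Proof.* Define
$$\omega(y)=e^y-1-y\ge0,\qquad \chi(y)=ye^y-e^y+1=y^2\int_0^1se^{sy}\,ds.$$
The partition function of $ge_1+t$ is $\zeta/q(g)$, where $\zeta=1+q(g)\sum_j\omega(t_j)\ge1$. Using $\zeta\log\zeta\ge\zeta-1$ and $\sum_jt_j=0$,
$$
\begin{aligned}
\zeta\big(F(ge_1+t)-f(g)\big)&=q(g)\sum_jt_je^{t_j}-g\,p(g)(\zeta-1)-\zeta\log\zeta\\
&\le\sum_jq(g)\big[\chi(t_j)-g\,p(g)\,\omega(t_j)\big].
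\end{aligned}
$$
Since $\zeta\ge1$, it suffices to bound the summand at $y=t_j$ by $\frac Tny^2R(y_+)$.

For $y\le0$, the summand is at most $y^2/(2T)=\frac Tny^2R(0)$.

For $0<y\le g$, note that $q$ is decreasing and $g\,p(g)$ is increasing. So the summand is at most the positive part of $q(y)[\chi(y)-y\,p(y)\omega(y)]$. Put $\Delta=q\chi-\frac Tnf$, so that $\Delta(0)=0$. From $q'=-pq$ and $qe^y=p$ we obtain
$$\Delta'(y)=p\,(y-q\chi-Tyq)=pq\,\omega=p^2\big(1-(1+y)e^{-y}\big).$$
This is increasing on $[0,\infty)$, so $\Delta(y)\le y\Delta'(y)$. That inequality is exactly $q[\chi-yp\omega]\le\frac Tnf(y)$. ∎

In the next two lemmas, $T\ge100$ and
$$\eta=\frac{2\sqrt T}n,\qquad \xi=1-\eta\ge\frac{79}{99},\qquad \bar x=\sqrt{T/n}.$$

**Lemma B.2.** *Let $b\in\mathbb R^{T\times T}$ satisfy $\|b\|_2\le1$ and $b\mathbf 1=0$. Put $x_i=\frac Tn\max_jb_{ij}$. Then*
$$\sum_i(x_i-\xi)_+^2\le T\eta^2.$$

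*Proof.* We first show that every $D=\operatorname{diag}(\theta)$ with $\theta\ge0$ satisfies
$$\|DP\|_*\le\frac nT\sum_i\theta_i+\frac{\tau^2}{\sqrt T},\qquad \tau=|\theta-\mathbf 1|.\tag{4}$$
Write $PD^2P=C^2+zz^\top$, where $C=PDP$ and $z=P\theta/\sqrt T$. Then $\operatorname{tr}C=\frac nT\sum_i\theta_i$ and $|z|^2\le\tau^2/T$. On $\mathbf 1^\perp$ we have $C\succeq\mu I$, where $\mu=(1-\tau)_+$.

Let $\nu_k\le\nu_k'$ be the ordered eigenvalues of $C^2$ and $C^2+zz^\top$ on $\mathbf 1^\perp$. By rank-one interlacing, the intervals $[\nu_k,\nu_k']$ have disjoint interiors. They lie in $[\mu^2,\infty)$ and have total length $|z|^2$. Integrating the decreasing function $1/(2\sqrt y)$ over them gives
$$\|DP\|_*-\operatorname{tr}C\le\sqrt{\mu^2+\tau^2/T}-\mu .$$
For $\tau\ge1$, the right side is $\tau/\sqrt T\le\tau^2/\sqrt T$. For $\tau<1$, it is at most $\tau^2/\sqrt T$ because
$$\Big(\mu+\frac{\tau^2}{\sqrt T}\Big)^2-\mu^2-\frac{\tau^2}T=\frac{\tau^2(1-\tau)(2\sqrt T-1-\tau)}T\ge0 .$$
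This proves (4).

A row with $x_i>\xi$ has an entry above $\frac nT\xi\ge0.79>1/\sqrt2$. Columns have norm at most one, so such entries lie in distinct columns. After permuting columns, we may assume that $b_{ii}=\frac nTx_i$ for these rows.

Take $\theta_i=(x_i-\xi)_+/\eta$. Since $b=bP$,
$$\frac nT\sum_i\theta_ix_i=\langle DP,b\rangle\le\|DP\|_* .$$
Moreover, $\theta_i(x_i-1)=\eta\,\theta_i(\theta_i-1)$ and $\frac nT\eta=2/\sqrt T$. So (4) yields
$$2\sum_i\theta_i(\theta_i-1)\le\sum_i(\theta_i-1)^2,$$
which rearranges to $\sum_i\theta_i^2\le T$. ∎

**Lemma B.3.** *Let $0<\sigma<g_*$. There are $\alpha,\lambda>0$ such that $\alpha+\lambda\eta^2=R(\sigma)$, $R(\sigma\xi)\le\alpha$, and*
$$x^2R(\sigma x)\le\alpha x^2+\lambda(x-\xi)_+^2\qquad\text{for }0\le x\le\bar x .$$

*Proof.* Let $K=2+\log(n/6)$, and recall that $n\ge99$.

*Step 1: $gw'(g)\le Kw(g)$ on $(0,g_*)$.* For $g\ge\log n$ this holds because $w'\le0<w$.

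For smaller $g$, we first check that $g(1-4p)\le K-3$. As $K>3$, we may assume $1-4p>0$. Then $g(1-4p)\le g-3ge^g/n$. The last expression increases on $[0,2]$, because $9e^2<n$. For $g\ge2$, it is at most $g-6e^g/n\le\log(n/6)-1=K-3$.

Next, $v''=v(1-6p+6p^2)\le(1-4p)v'$. On $(0,\log n)$, where $w'>0$, we therefore have
$$(gw')'=3g^2v'+g^3v''\le\big(3+g(1-4p)\big)w'\le Kw'.$$
Integrating from $0$ completes this step.

*Step 2: $K\le x/(x-\xi)$ on $(\xi,\bar x]$.* We have
$$1-\frac\xi{\bar x}=1-\sqrt{\frac nT}+\frac2{\sqrt n}\le\frac1{2n}+\frac2{\sqrt n},\qquad\text{so}\qquad \frac x{x-\xi}\ge\frac{\sqrt n}2-\frac18 .$$
At $n=99$, the last expression exceeds $4.84$, while $K<4.81$. Their difference increases with $n$ for $n>16$.

*Step 3: the majorant.* Set
$$\lambda=\frac{\sigma R'(\sigma)}{2\eta\xi}>0,\qquad \alpha=R(\sigma)-\lambda\eta^2,\qquad \Psi(x)=\alpha+\lambda\Big(1-\frac\xi x\Big)^2-R(\sigma x).$$
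Then $\Psi(1)=0$, and on $(\xi,\bar x]$,
$$\Psi'(x)=\frac{x-\xi}{\sigma^2x^3}\left[\frac{w(\sigma)}{1-\xi}-\frac{w(\sigma x)}{x-\xi}\right].$$
By Steps 1 and 2, the ratio $w(\sigma x)/(x-\xi)$ is nonincreasing while $\sigma x<g_*$. It is nonpositive when $\sigma x\ge g_*$, which happens only for $x>1$. So $\Psi'\le0$ on $(\xi,1)$ and $\Psi'\ge0$ on $(1,\bar x)$. Hence $\Psi\ge0$ on $[\xi,\bar x]$.

At $x=\xi$ this gives $\alpha\ge R(\sigma\xi)>0$. The range $x<\xi$ follows because $R$ increases on $[0,g_*]$. ∎

*Proof of Theorem 3.2.* Let $b=aP/\sigma$. This matrix has rank at most $n$, so $\|b\|_F^2\le n$. Let $j(i)$ index a largest entry of row $i$, and write
$$b_i=x_iPe_{j(i)}+t_i,\qquad x_i=\tfrac Tn\,b_{i,j(i)}\ge0 .$$
The vector $t_i$ vanishes at $j(i)$, sums to zero, and has entries at most $x_i$. Also,
$$|b_i|^2=\tfrac nTx_i^2+|t_i|^2\le1,$$
so $x_i\le\sqrt{T/n}$.

If $\sigma\ge g_*$, apply (3) with $k=T$ and rank bound $n$. Then $g_T=\sigma$, and the inequality follows.

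Now let $\sigma<g_*$ and $T\ge100$. A positive entry $y$ of $t_i$ satisfies $(1+n/T)y^2\le1$, so $y<0.71<\xi$. Hence $R(\sigma(t_{ij})_+)<R(\sigma\xi)\le\alpha$ for all $j$. Since $F$ is unchanged by adding a multiple of $\mathbf 1$, Lemmas B.1 and B.3 give
$$
\frac{F(\sigma b_i)}{\sigma^2}\le\alpha x_i^2+\lambda(x_i-\xi)_+^2+\alpha\frac Tn|t_i|^2
=\alpha\frac Tn|b_i|^2+\lambda(x_i-\xi)_+^2 .
$$
The inequality is strict unless $t_i=0$. Summing over rows and using Lemma B.2,
$$\sum_iF(\sigma b_i)\le T\sigma^2(\alpha+\lambda\eta^2)=Tf(\sigma).$$
This is $\mathrm{Ent}(A)\ge h(\sigma)$.

The matrices $\psi(\sigma\Pi)$ attain equality by the definition of $h$. Conversely, in either regime, equality forces $\|b\|_F^2=n$ and $t_i=0$ for all $i$. For $\sigma\ge g_*$ this uses Lemma A.1 and the strict monotonicity of $\phi$. It follows that $b^\top b=P$, which reads
$$P\operatorname{diag}(y)P=P,\qquad y_j=\sum_{i:\,j(i)=j}x_i^2 .$$
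Testing against $e_j-e_k$ gives $y_j+y_k=2$ for all $j\ne k$. For $T\ge3$, every $y_j$ therefore equals $1$. So $i\mapsto j(i)$ is onto, hence a permutation, and every $x_i$ equals $1$. ∎

## C Proof of Theorem 3.3

The function $\Phi$ is nondecreasing. It satisfies $s^2-1\le\Phi(s)\le s^2$, and $\Phi(\beta s)\le\beta\Phi(s)$ for $0\le\beta\le1$.

Let $m=\lfloor T/r\rfloor$. Then $\Phi(s)<T/r$ for $s^2<m$, and $\Phi(s)>T/r$ for $s^2\ge m+1$. In between, $\Phi(s)=s\sqrt m$. Hence $c$ is the least $s$ with $r\Phi(s)\ge T$. Applying the scaling inequality to $s\uparrow c$ gives
$$r\Phi(c)\ge T,\qquad r\Phi(\beta c)\le\beta T\quad(0<\beta<1).\tag{5}$$

**Lemma C.1.** *Let $L>0$. A matrix $b$ of rank at most $r$ and spectral norm at most $\sigma$ has at most $r\Phi(\sigma/L)$ rows containing an entry $\ge L$.*

*Proof.* Assign each such row to a column in which its entry is at least $L$. Let $S_j$ be the set of rows assigned to column $j$, and let $k_j=|S_j|$. Columns have norm at most $\sigma$, so $k_j\le m:=\lfloor\sigma^2/L^2\rfloor$.

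The matrix $U=\sum_{k_j>0}k_j^{-1/2}\mathbf 1_{S_j}e_j^\top$ has orthonormal nonzero columns. Thus
$$L\sum_j\sqrt{k_j}\le\langle U,b\rangle\le\|b\|_*\le r\sigma .$$
Consequently $\sum_jk_j\le\sqrt m\sum_j\sqrt{k_j}\le r\Phi(\sigma/L)$. ∎

Say that a row has *margin* $\gamma$ if one entry exceeds every other entry by at least $\gamma$. The next lemma shows that the count above is asymptotically attained, even when margins are required.

**Lemma C.2.** *There is an absolute sequence $\delta_N\to0$ with the following property. For every integer $1\le N\le\min(T,r\Phi(s))$, some $T\times T$ matrix of rank at most $r$ and spectral norm at most $s$ has $N$ rows of margin $1-\delta_N$.*

*Proof.* Given a partition of $N$ rows into $\ell$ groups of size at most $m$, let $M\in\{0,1\}^{N\times\ell}$ be its membership matrix. Then $\|M\|_2\le\sqrt m$. All matrices below are padded with zeros to size $T\times T$.

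Suppose $r\le\sqrt N$. Take $\ell=r$, $m=\lceil N/r\rceil$ and the matrix $sM/\sqrt m$. Since $s^2\ge N/r$, its margin is at least $(1+r/N)^{-1/2}\ge1-N^{-1/2}$.

Suppose $r>\sqrt N$. Take $m=\lfloor s^2\rfloor\ge1$ and $\ell=\lceil N/m\rceil$. If $\ell\le r$, the matrix $M$ works.

If $\ell>r$, we use a random projection, as in the Johnson–Lindenstrauss lemma. Let $Q$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^\ell$. For a fixed unit vector $y$, the variable $y^\top Qy$ is distributed as the squared norm of the first $r$ coordinates of a uniform unit vector. That is a 2-Lipschitz function on the sphere, with mean $r/\ell$. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives
$$\Pr\big(|y^\top Qy-r/\ell|>\kappa\big)\le2e^{-c_0\ell\kappa^2}$$
for an absolute constant $c_0>0$. A union bound over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ yields a $Q$ whose entries are within $O(\sqrt{\log\ell/\ell})$ of those of $(r/\ell)I$.

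The matrix $sMQ/\sqrt m$ has the required rank and norm. We have $s/\sqrt m\le\sqrt2$ and $\ell-1<N/m\le rs/\sqrt m$. So its $N$ rows have margin $1-1/\ell-O(\sqrt{\log\ell/\ell})$. Since $\ell>\sqrt N$, the error tends to zero with $N$. ∎

A row of margin $\gamma\ge0$ has top probability at least $p(\gamma)\ge1/T$. By Fano's inequality, its entropy is at most
$$h(\gamma)\le T(1+\gamma)e^{-\gamma}.\tag{6}$$

*Proof of Theorem 3.3(a).* For the lower bound, we may assume $r\Phi(s/(1-\varepsilon))<T$. Then $rs^2\le r\Phi(s)+r\le2T$. Let $L=(1-\varepsilon)\log T$. By Lemma C.1, at most $r\Phi(s/(1-\varepsilon))$ rows of $aP$ contain an entry $\ge L$. Each has deficit at most $\log T$.

Any other row $u$ has $\zeta=Z/T\ge1$, because it sums to zero. Bounding $\chi$ by a quadratic, in the manner of Bennett (1962), gives
$$F(u)\le\zeta F(u)=\frac1T\sum_ju_je^{u_j}-\zeta\log\zeta\le\frac1T\sum_j\chi(u_j)\le\frac{e^L}{2T}|u|^2 .$$
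Since $\|aP\|_F^2\le rs^2\log^2T\le2T\log^2T$, summing over rows yields
$$\mathrm{Ent}(A)\ge\Big(1-\frac rT\Phi\big(\tfrac s{1-\varepsilon}\big)\Big)\log T-T^{-\varepsilon}\log^2T .$$

For the upper bound, let $N=\lfloor\min(T,r\Phi(s/(1+\varepsilon)))\rfloor$. If $N\le\sqrt T$, the zero matrix suffices. Otherwise, apply Lemma C.2 with $s/(1+\varepsilon)$, and multiply the resulting matrix by $(1+\varepsilon)\log T$. For large $T$, it has $N$ rows of margin $(1+\varepsilon/2)\log T$. These have entropy $o(1)$ by (6), and the others have entropy at most $\log T$. The average is at most $(1-N/T)\log T+o(1)$, as required. ∎

*Proof of Theorem 3.3(b).* By (5), Lemma C.2 applies with $N=T$ and $s=c$. After multiplying by $\sigma/c$, every row has margin $(1-\delta_T)\sigma/c$. Since $\sigma/c\ge\log T\to\infty$, inequality (6) gives the upper bound.

For the lower bound, put $\beta=1-1/\log T$ and $L=\sigma/(\beta c)\ge\log T$. By Lemma C.1 and (5), at least $T/\log T$ rows $u$ of $aP$ have largest entry $y<L$. The other entries of such a row have mean $-y/n$, so $Z\ge e^y+ne^{-y/n}$. Therefore
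$$\mathrm{Ent}(\psi(u))\ge\log Z-y\ge\log\big(1+ne^{-TL/n}\big)\ge\frac n2e^{-TL/n},$$
where the last step uses $ne^{-TL/n}\le1$. Averaging over rows,
$$E_{T,r}(\sigma)\ge\frac n{2\log T}\exp\Big(-\frac T{n\beta}\cdot\frac\sigma c\Big)=T\exp\big(-(1+o(1))\,\sigma/c\big).$$
This proves (b). The final assertions of the theorem follow from (b), and from (a) with $\varepsilon/2$ combined with (5). ∎
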